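# How bad can a perfect imputation be for prediction?

Claude

*Autonomous unpublished manuscript*

## Abstract

Is it safe to impute missing values as accurately as possible before learning to predict? Imputing and then regressing is known to be Bayes optimal for almost every smooth imputation. We show that the exceptions include the conditional expectation, the very function that most imputers try to estimate. In fact, no exception is worse. In every dimension and for every missing-completely-at-random mechanism, the worst-case excess risk of exact conditional imputation *equals* that of the worst locally Lipschitz imputation. This holds even for smooth positive densities, a noiseless smooth response and the best possible regression step. The loss can be nearly total. With 50 covariates, each missing independently with probability one half, there is a distribution on which mean imputation allows an $R^2$ above $0.99$, while conditional imputation caps every learner below $0.01$. We also find the exact threshold: in the worst case, conditional imputation halves the number of missing entries that prediction can tolerate. These results rest on a simulation theorem, by which a conditional expectation can imitate any adversary who fills in the blanks.

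## 1 Introduction

The usual way to predict from incomplete data is to fill in the blanks and pass the completed table to a standard learner. Le Morvan et al. (2021, Theorem 3.1) justified this practice: when the covariates have a density, the best regression on imputed data is Bayes optimal for topologically almost all smooth imputations. Their theorem remains the reference guarantee for such procedures (Ma et al., 2025; Catoire et al., 2026).

Imputations are not chosen generically, however. An imputer trained for squared error aims at one particular function, the conditional expectation, and a genericity theorem cannot say whether this function is an exception. Le Morvan et al. (2021, Proposition 4.2) show that the regression following it may have to be discontinuous. They do not settle whether a Bayes optimal regression exists at all.

The known failures are of other kinds. Le Morvan et al. (2021, Appendix A.4) pick two linear imputations in the plane whose images coincide. Bertsimas et al. (2024) tie consistency to the possibility of recognizing imputed entries, and deduce that mode imputation of a discrete variable can fail. In their setting a single variable is missing, and if it has a conditional density, every deterministic imputation is consistent (see also Josse et al., 2024). Feng et al. (2023) prove a loss for a discrete feature with informative missingness. For continuous data missing completely at random (MCAR), Le Morvan and Varoquaux (2024) observe that appending the missingness mask helps, and suggest that it makes the optimal predictor easier to learn.

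We show that without the mask, the optimal predictor can be out of reach at any sample size. Our contributions are as follows.

- For every MCAR mechanism, conditional imputation has *the largest worst-case excess risk* among locally Lipschitz imputations (Theorem 3.1). The reason is that it can simulate an adversary (Theorem 3.2).
- If the response can be recovered with any $r$ entries missing, it survives imputation of $r/2$ entries. Conditional imputation can erase it as soon as more are missing (Theorem 4.1).
- With $d$ entries missing independently at rate $\rho$, the worst-case loss of $R^2$ is $1-e^{-\Theta(\rho(1-\rho)d)}$ as $\rho(1-\rho)d\to\infty$ (Corollary 4.2). A constant loss occurs already for log-concave covariates and an additive response (Proposition 4.3).
- We find the least information that a deterministic imputation can retain about an exchangeable mask. Conditional imputation comes arbitrarily close to it (Proposition 4.4).

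## 2 Problem setting

**Notations.** The covariates are $X\in\mathbb R^d$ and the response is $Y$. The random set $O\subseteq[d]=\{1,\dots,d\}$ lists the observed coordinates, and $N=d-|O|$ counts the missing ones. We write
$$\operatorname{mmse}(Y\mid W)=\mathbb E\big[(Y-\mathbb E[Y\mid W])^2\big].$$

**Assumptions.** A *model* is a law of $(X,Y)$ with finite second moments in which $X$ has a density. Data are MCAR: $O$ is independent of $(X,Y)$. The *mechanism* is the law $\tau(S)=P(O=S)$. It is *exchangeable* if $\tau(S)$ depends only on $|S|$.

**Impute-then-regress risk.** An imputation $\Phi$ is a family of measurable maps $\Phi_S:\mathbb R^S\to\mathbb R^d$ that leave the coordinates in $S$ unchanged. The regression step sees only $Z=\Phi_O(X_O)$. We compare
$$\mathcal R^\star=\operatorname{mmse}(Y\mid O,X_O)\qquad\text{and}\qquad \mathcal R_\Phi=\operatorname{mmse}(Y\mid Z).$$
The first is the Bayes risk. The second is a lower bound on the risk of any predictor applied to $Z$, however it was trained. A risk $\mathcal R$ corresponds to $R^2=1-\mathcal R/\operatorname{Var}Y$.

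Constant imputation always has $\mathcal R_\Phi=\mathcal R^\star$, because an observed entry almost surely differs from the constant. *Conditional imputation* is $\Phi^{CI}_S(x_S)=\mathbb E[X\mid X_S=x_S]$, with output $Z^{CI}$ and risk $\mathcal R_{CI}$.

**Definition 1 (Regular and accurate models).** A model is *regular* if:

- $X$ has a $C^\infty$ density, positive on all of $\mathbb R^d$, with finite moments of all orders;
- $Y=f^\star(X)$, where $f^\star$ is $C^\infty$ and bounded together with each of its derivatives;
- every map $\Phi^{CI}_S$ is $C^\infty$.

It is *$\varepsilon$-accurate* if $\operatorname{mmse}(X_j\mid X_S)\le\varepsilon\operatorname{Var}X_j$ for all $j$ and all $S\neq\emptyset$.

In a regular model, $\Phi^{CI}$ belongs to the class of smooth imputations in which Le Morvan et al. (2021) prove that Bayes optimality is generic.

## 3 Worst-case analysis of conditional imputation

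### 3.1 The most accurate imputation is as bad as any

For a mechanism $\tau$, define the largest loss that a locally Lipschitz imputation can cause:
$$\Delta(\tau)=\sup\{\mathcal R_\Phi-\mathcal R^\star:\ \text{models with }\operatorname{Var}Y=1,\ \Phi\text{ locally Lipschitz}\}.$$
Here $\Phi$ may be designed, with full knowledge of the model, to mislead the learner.

**Theorem 3.1 (Conditional imputation attains the worst case).** *For every $d$, every mechanism $\tau$ and every $\varepsilon>0$,*
$$\sup\{\mathcal R_{CI}-\mathcal R^\star:\ \text{regular $\varepsilon$-accurate models with }\operatorname{Var}Y=1\}=\Delta(\tau).$$
*This number is positive if and only if two distinct patterns of the same size have positive probability.*

The proof is in Appendix A.6. Knowing that a smooth imputation minimizes the squared error, and even that its error is tiny, thus does nothing to improve its distribution-free guarantee for prediction.

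**An example in the plane.** Let $U_1$ and $U_2$ be independent and uniform on $[-L,L]$ and $[-\pi,\pi]$, with $L$ large. Set
$$X=(U_1+U_2,\;U_1-U_2),\qquad Y=\cos X_1-\cos X_2 .$$
Suppose that one coordinate is observed, with value $t$ such that $|t|<L-\pi$. Then $U_2$ remains uniform, so the imputed row is $(t,t)$ whichever coordinate it was. The Bayes prediction is $\cos t$ in one case and $-\cos t$ in the other. If the two patterns are equally likely, the best prediction from $(t,t)$ is $0$.

This example confuses two patterns. Theorem 3.1 requires confusing all patterns of each size, for all sizes at once, and in the most damaging way.

### 3.2 A conditional expectation can simulate an adversary

**Definition 2 (Imputation game).** A game consists of a random word $A\in\mathcal A^d$ over a finite alphabet, a response $y(A)$, and for each $S$ a Markov kernel $Q_S(b\mid a_S)$ supported on the words $b$ with $b_S=a_S$. The pattern $O$ is independent of $A$. An adversary sees $(O,A_O)$ and draws a completion $B\sim Q_O(\cdot\mid A_O)$. The two risks of the game are
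$$\mathcal R^\star_{\rm game}=\operatorname{mmse}(y(A)\mid O,A_O),\qquad \mathcal R_{\rm game}=\operatorname{mmse}(y(A)\mid B,|O|).$$

The learner is told $|O|$ because a locally Lipschitz imputation of continuous data cannot hide it.

**Theorem 3.2 (Simulation).** *For every game with $\operatorname{Var}y(A)=1$ and every $\varepsilon>0$, there is a regular $\varepsilon$-accurate model with $\operatorname{Var}Y=1$ such that, for all mechanisms simultaneously,*
$$|\mathcal R^\star-\mathcal R^\star_{\rm game}|\le\varepsilon\qquad\text{and}\qquad|\mathcal R_{CI}-\mathcal R_{\rm game}|\le\varepsilon .$$

Appendices A.2–A.5 give the proof, which has three ingredients.

The first makes the imputation manifolds coincide. Take nested subspaces $V_1\subset\dots\subset V_d$, and spread $X$ along the successive directions at widely separated scales. With high probability, the conditional expectation given any $k$ coordinates is then *exactly* the point $P_SX$ of $V_k$ that matches them. This resembles the flat limit in which kernel interpolation becomes polynomial interpolation (Driscoll and Fornberg, 2002). Here a limit would not suffice, since distinct manifolds, however close, reveal the pattern.

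The second writes the game into the coordinates modulo $2\pi$. For generic subspaces, the true coordinates $x_j$ and the imputed coordinates $(P_Sx)_j$, $j\notin S$, are rationally independent linear forms. By equidistribution (Weyl, 1916), an oscillating factor in the density can give their phases any joint law we like. We make $X$ spell the word $A$ and $P_SX$ spell the adversary's answer. Zeros placed in a Fourier transform prevent this factor from moving the conditional means.

The third removes the traces of the second. A learner could delete some entries of $Z$ and impute them again. If only true entries produced the adversary's answers, this test would expose $O$. We therefore prescribe the phases of all *repeated* imputations too. Their contribution to the likelihood is then the same for all patterns of a given size, and it cancels from the posterior.

## 4 Erasures versus errors: how much can be lost

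### 4.1 Imputing can halve the tolerance to missing values

In the language of coding theory, a missing entry is an erasure. Once imputed beyond recognition it is an error, and an error costs as much as two erasures. This exchange rate is exact for conditional imputation.

**Theorem 4.1 (Sharp threshold).** *Let $0\le r<d$ be an integer and $\varepsilon>0$. Consider the models satisfying*
$$\operatorname{Var}Y=1\qquad\text{and}\qquad\operatorname{mmse}(Y\mid X_S)\le\varepsilon\ \text{ whenever }|S|\ge d-r.\tag{1}$$

1. *One of them is regular, $\varepsilon$-accurate, and has $\mathcal R_{CI}\ge P(N>r/2)-\varepsilon$ under every exchangeable mechanism.*
2. *In all of them, every locally Lipschitz imputation has $\mathcal R_\Phi\le P(N>r/2)+\binom dr\varepsilon$ under every mechanism.*

The proof (Appendix A.7) applies Theorem 3.2 to the secret sharing scheme of Shamir (1979). The behaviour of that scheme under errors and erasures is classical (McEliece and Sarwate, 1981). What is new is that a conditional expectation can produce the worst errors.

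**Corollary 4.2 (Total loss).** *Let entries be missing independently with probability $\rho\in(0,1)$, and put $s=\rho(1-\rho)d$. For every $\varepsilon>0$, some regular $\varepsilon$-accurate model with $\operatorname{Var}Y=1$ has*
$$\mathcal R^\star\le e^{-s/21}\qquad\text{and}\qquad\mathcal R_{CI}\ge1-e^{-s/21}.$$
*The order of the exponent is optimal: $1-2e^{-s/21}\le\Delta(\tau)\le1-e^{-3s}$.*

The effect is strong in moderate dimension. Take $d=50$ and $\rho=1/2$, the values in the experiments of Le Morvan et al. (2021), and apply Theorem 4.1 with $r=33$. Since $P(N\le16)=P(N\ge34)<0.008$, we obtain a regular model with the following scores.

| Imputation | $R^2$ for a missing entry ($O\ne\emptyset$) | Best possible $R^2$ for $Y$ |
|---|---|---|
| Mean | $0$ | above $0.99$ |
| Conditional mean | above $0.99$ | below $0.01$ |

### 4.2 Log-concavity and additivity are no protection

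The model above encodes a secret in an oscillating density. A constant loss needs no such device.

**Proposition 4.3 (A log-concave example).** *For every $d$ and $\varepsilon>0$, there is a $C^\infty$ log-concave density with the following property. Let $Y=\sqrt{2/d}\,\sum_j\cos X_j$, and let entries be missing independently at any rate $\rho$. Then, up to an error of $\varepsilon$, the Bayes predictor has $R^2=1-\rho$, and the best regression after conditional imputation has*
$$R^2=(1-\rho)^2+\rho(1-\rho)/d .$$

Appendix A.8 gives the proof. At $\rho=1/2$ and large $d$, about half of the explainable variance is lost.

Nondegenerate Gaussian covariates behave differently. If $\Sigma$ is their covariance, the zero coordinates of $\Sigma^{-1}(Z^{CI}-\mathbb EX)$ are almost surely the missing ones, so $\mathcal R_{CI}=\mathcal R^\star$. Gaussian MCAR simulations therefore cannot display this asymptotic loss.

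### 4.3 What no imputation can hide

Let $I$ denote mutual information and $H$ entropy.

**Proposition 4.4 (Information retained about the mask).** *Under an exchangeable mechanism, every model and every measurable imputation satisfy*
$$I(O;Z)\ge H(N).$$
*For every $\varepsilon>0$, the density of Proposition 4.3 can be chosen so that $I(O;Z^{CI})\le H(N)+\varepsilon$.*

The proof (Appendix A.8) shows that two nested patterns are never confused. In particular, every imputation is Bayes optimal under monotone missingness. This is why analyses with a single missing variable do not meet the phenomenon.

### 4.4 Does estimation error come to the rescue?

A generic perturbation of $\Phi^{CI}$ restores Bayes optimality, but only through a steep regression function. Suppose that the total squared error of $\Phi$ exceeds the minimum by $\delta^2$. By Pythagoras, $\mathbb E\|Z-Z^{CI}\|^2=\delta^2$. For every $K$-Lipschitz function $g$, the triangle inequality then gives
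$$\mathbb E\big[(Y-g(Z))^2\big]^{1/2}\ge\mathcal R_{CI}^{1/2}-K\delta .$$
In the fixed model of the table, reaching $R^2=1/2$ requires $K\ge1/(4\delta)$. The better the imputer, the steeper the regression must be.

## 5 Conclusion

The words "almost all" in the consistency theorem for impute-then-regress cannot be extended to cover conditional imputation, even for smooth MCAR models. In the worst case it loses as much as any locally Lipschitz imputation, and in high dimension this is nearly everything. Appending the mask removes the loss, although the mask is independent of the data.

These are worst-case statements. Our covariates are very ill-conditioned, and our responses vary on the scale of the imputation error. The latter is unavoidable, since a $K$-Lipschitz $f^\star$ gives $\mathcal R_{CI}\le K^2\,\mathbb E\|X-Z^{CI}\|^2$. The largest loss for densities with fixed upper and lower bounds on a cube remains to be determined.

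---

# Supplementary materials

## A Proofs

### A.1 Three elementary facts

**(F1)** If two laws of $(Y,W)$ with $|Y|\le b$ are at total variation distance $\delta$, their values of $\operatorname{mmse}(Y\mid W)$ differ by at most $4b^2\delta$. Indeed, both are infima of $\mathbb E(Y-g(W))^2$ over $|g|\le b$. In particular, for $|Y|\le b$ all our risks are $4b^2$-Lipschitz in $\tau$. The mechanisms form a compact set, so convergence of such risks for each $\tau$ is uniform in $\tau$.

**(F2)** The map $Y\mapsto\operatorname{mmse}(Y\mid W)^{1/2}$ is $1$-Lipschitz on $L^2$, being the distance to a subspace.

**(F3)** If $\Phi$ is locally Lipschitz, $|O|$ is almost surely a function of $Z$. This is the dimension argument of Le Morvan et al. (2021). Let $\Gamma_T=\{z:z=\Phi_T(z_T)\}$. If $|T|<|S|$, the projection of $\Gamma_T$ on $\mathbb R^S$ is a locally Lipschitz image of $\mathbb R^T$, hence Lebesgue null. Thus $|O|=\min\{|T|:Z\in\Gamma_T\}$ almost surely.

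### A.2 Repeated interpolations have independent phases

Fix $v_1,\dots,v_d\in\mathbb R^d$ whose $d^2$ entries are algebraically independent over $\mathbb Q$. All minors of the matrix they form are nonzero. Let $V_k=\operatorname{span}(v_1,\dots,v_k)$, and let $P_Sx$ be the unique point of $V_{|S|}$ that agrees with $x$ on $S$. Then $P_\emptyset=0$, $P_{[d]}=\mathrm{Id}$, and
$$P_TP_S=P_T\quad\text{for }T\subseteq S.\tag{2}$$

A *chain* is a possibly empty sequence $c=(S_1,\dots,S_n)$ with
$$d>|S_1|>\dots>|S_n|\ge1\qquad\text{and}\qquad S_{m+1}\not\subseteq S_m\ \text{ for all }m<n.$$
Put $P_c=P_{S_n}\cdots P_{S_1}$, which is the identity for the empty chain. Let $\Lambda$ be the finite set of pairs $\lambda=(c,j)$ with $j\notin S_n$, any $j$ being allowed for the empty chain. To each pair attach:

- the linear form $\ell_\lambda(x)=(P_cx)_j$;
- a *base*, equal to $S_1$, or to $\{j\}$ for the empty chain;
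- a *level*, equal to $|S_1|$, or to $0$ for the empty chain.

The form $\ell_\lambda$ depends only on the coordinates in its base. For $1\le|S|=k<d$, the pairs whose chain starts with $S$ are obtained by prefixing $S$ to the pairs $\lambda$ of level less than $k$ whose base is not contained in $S$. The corresponding forms are $\ell_\lambda\circ P_S$.

**Lemma A.1.** *An integer combination $\sum_\lambda n_\lambda\ell_\lambda$ depends only on $x_S$ if and only if $n_\lambda=0$ for every $\lambda$ whose base is not contained in $S$.*

*Proof.* By evaluating at the standard basis vectors $e_i$, $i\notin S$, it suffices to prove the following claim: for each $i$, the numbers $\ell_\lambda(e_i)$, over those $\lambda$ whose base contains $i$, are linearly independent over $\mathbb Q$.

We use induction on the largest level allowed. At level $0$ the only number is $1$. Let $1\le k<d$, and assume the claim, and hence the lemma, for levels less than $k$. The forms of those levels have coefficients in the field $\mathbb K$ generated by the entries of $v_1,\dots,v_{k-1}$. An integer relation involving levels at most $k$ reads
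$$\alpha+\sum_{|S|=k,\ S\ni i}\xi_S(P_Se_i)=0.\tag{3}$$
Here $\alpha\in\mathbb K$ collects the lower levels, and $\xi_S$ is an integer combination of forms of level less than $k$ whose bases are not contained in $S$.

For each such $S$, put $E_S=\mathrm{Id}-P_{S\setminus\{i\}}$ and $\delta_S(x)=(E_Sx)_i$. Both have coefficients in $\mathbb K$. By Cramer's rule and the nonvanishing of minors, $\delta_S$ involves exactly the variables in $S$. The forms $\delta_S$ are therefore pairwise non-proportional.

The entries of $v_k$ are algebraically independent over $\mathbb K$, so $\delta_S(v_k)\neq0$. The vector $E_Sv_k$ lies in $V_k$ and vanishes on $S\setminus\{i\}$. Hence $P_Se_i=E_Sv_k/\delta_S(v_k)$. By algebraic independence again, (3) is an identity of rational functions over $\mathbb K$:
$$\alpha+\sum_S\frac{\xi_S(E_Sx)}{\delta_S(x)}=0 .$$
Clear denominators and reduce modulo the irreducible polynomial $\delta_S$. This shows that $\delta_S$ divides $\xi_S\circ E_S$, so $\xi_S\circ E_S=\beta_S\delta_S$ for a scalar $\beta_S$. Consequently
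$$\xi_S=\xi_S\circ P_{S\setminus\{i\}}+\beta_S\delta_S$$
depends only on $x_S$. By induction, all its integer coefficients vanish. Then $\alpha=0$, and the coefficients in $\alpha$ vanish by induction too. ∎

### A.3 Writing a game into the phases

Give $\mathbb T=\mathbb R/2\pi\mathbb Z$ its uniform probability measure, and view functions on $\mathbb T^d$ as periodic functions on $\mathbb R^d$. A *trigonometric game* consists of real trigonometric polynomials $\mu>0$, $\nu$ and $q_S>0$, $S\subseteq[d]$, on $\mathbb T^d$. We require that $\mu$ has mean one, and that $q_S$ has mean one over $\theta_{S^c}$ for each $\theta_S$. In particular $q_{[d]}=1$.

The word $\Theta$ has density $\mu$, and the response is $(\nu/\mu)(\Theta)$. The completion $\Theta'$ keeps $\Theta_O$ and draws the other coordinates from $q_O$. The two risks are as in Definition 2.

Let $\mu_S$ and $\nu_S$ be the means of $\mu$ and $\nu$ over $\theta_{S^c}$. Given $O=S$ and $\Theta_S$, the optimal predictor is $\nu_S/\mu_S$. Given $\Theta'$ and $|O|=k$, for a size $k$ of positive probability, it is the continuous function
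$$g_k=\frac{\sum_{|S|=k}\tau(S)\,\nu_S\,q_S}{\sum_{|S|=k}\tau(S)\,\mu_S\,q_S}.\tag{4}$$

Now let the adversary play along every chain. Draw a root word from $\mu$ for the empty chain. For $c=(S_1,\dots,S_n)$, obtain the word $\theta^c$ from that of its parent $(S_1,\dots,S_{n-1})$ by keeping the coordinates in $S_n$ and redrawing the others from $q_{S_n}$. The freshly drawn coordinates $t=(\theta^c_j)_{(c,j)\in\Lambda}$ have density
$$\bar h(t)=\mu(\theta^{\rm root})\prod_{c\text{ nonempty}}q_{S_n}(\theta^c)$$
on $\mathbb T^\Lambda$. This is a positive trigonometric polynomial.

Substituting $t_\lambda=\ell_\lambda(x)$ gives $\theta^c=P_cx$ modulo $2\pi$, by induction on the length of $c$. So, with
$$D_k(x)=\prod_{c\text{ nonempty},\ |S_1|<k}q_{S_n}(P_cx),$$
the function $h(x)=\bar h\big((\ell_\lambda(x))_\lambda\big)$ equals $\mu(x)D_d(x)$. It lies between two positive constants.

For a finite sum $F(x)=\sum_\xi c_\xi e^{\mathrm i\xi(x)}$ over linear forms $\xi$, let $[F]_S$ be the sum of the terms whose frequency $\xi$ depends only on $x_S$.

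**Lemma A.2.** *We have $[\mu D_d]_\emptyset=1$ and $[\nu D_d]_\emptyset=\nu_\emptyset$. If $|S|=k\ge1$ and $z=P_Sx$, then*
$$[\mu D_d]_S(x)=(\mu_S\,q_S\,D_k)(z),\qquad[\nu D_d]_S(x)=(\nu_S\,q_S\,D_k)(z).$$

*Proof.* By Lemma A.1, applying $[\cdot]_S$ amounts to integrating over those $t_\lambda$ whose base is not contained in $S$, and then substituting $t_\lambda=\ell_\lambda(x)$ in the others.

First integrate the variables of the chains with $S_1\not\subseteq S$, longest chains first. Each factor integrates to one. The remaining factors $q_{S_n}$ involve the root only through its coordinates in $S$. Integrating the other root coordinates thus replaces $\mu$ by $\mu_S$, and
$$[\mu D_d]_S(x)=\mu_S(x)\prod_{c\text{ nonempty},\ S_1\subseteq S}q_{S_n}(P_cx).$$
This settles $k=0$ and $k=d$. Otherwise, the chains in the product are of three kinds.

- The chain $(S)$ contributes $q_S(z)$.
- A chain $c$ whose first set is strictly contained in $S$ has $P_cx=P_cz$, by (2).
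- A chain $(S,c)$, where the first set of $c$ has size less than $k$ and is not contained in $S$, has $P_{(S,c)}x=P_cz$.

In the last two kinds, $c$ runs exactly once through the chains that define $D_k$. Finally $\mu_S(x)=\mu_S(z)$. The proof for $\nu$ is identical. ∎

The point of the lemma is that $D_k$ depends on $S$ only through its size.

### A.4 A density whose conditional means are interpolations

Fix a trigonometric game. Let $\Xi$ be the finite set of frequencies of $\mu D_d$ and $\nu D_d$. Let $\Omega$ be the set of nonzero numbers of the form $\xi((\mathrm{Id}-P_S)v_i)$, with $\xi\in\Xi$, $S\subseteq[d]$ and $i>|S|$.

Start from the density proportional to $e^{-1/(1-u^2)}$ on $(-1,1)$. For each $\omega\in\Omega$, convolve it twice with the uniform density on $[-\pi/|\omega|,\pi/|\omega|]$. The result $\kappa$ is even, smooth, log-concave and supported in some interval $[-w,w]$. Its Fourier transform vanishes to order at least two on $\Omega$.

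For $L>1$, set $\sigma_i=L^{d+1-i}$ for $1\le i\le d+1$. For $i\le d$, let $\psi_i$ be the convolution of $\kappa$ with the uniform density on $[-\sigma_i,\sigma_i]$. It is even, equals $1/(2\sigma_i)$ for $|u|\le\sigma_i-w$, and vanishes for $|u|\ge\sigma_i+w$. Moreover,
$$\int e^{\mathrm i\omega u}\psi_i(u)\,du=\int u\,e^{\mathrm i\omega u}\psi_i(u)\,du=0\qquad(\omega\in\Omega).\tag{5}$$
Let $p^0$ be the density of $X^0=\sum_iU_iv_i$, with independent $U_i\sim\psi_i$. Put $p=h\,p^0$.

Take $|S|=k$, $x=\sum_iu_iv_i$ and $z=P_Sx=\sum_{l\le k}z^{(l)}v_l$. Then
$$x=z+\sum_{i>k}u_i(\mathrm{Id}-P_S)v_i .\tag{6}$$
Each $z^{(l)}-u_l$ is a fixed linear combination of $u_{k+1},\dots,u_d$. Hence the change of variables from $u$ to $(z^{(1)},\dots,z^{(k)},u_{k+1},\dots,u_d)$ has Jacobian one. There is also a constant $C\ge1$, independent of $L$ and $S$, such that
$$|z^{(l)}-u_l|+w\le C\sigma_{k+1}\quad\text{whenever}\quad\prod_{i>k}\psi_i(u_i)\ne0 .$$
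For $L>C$, define
$$G_k=\{z\in V_k:\ |z^{(l)}|<\sigma_l-C\sigma_{k+1}\text{ for all }l\le k\},\qquad\gamma_k=\prod_{l\le k}\frac1{2\sigma_l}.$$
In particular $G_0=\{0\}$. For $z\in G_k$, the bound above places $u_1,\dots,u_k$ where $\psi_1,\dots,\psi_k$ are flat. So in the new variables, the density of $X^0$ is exactly
$$\gamma_k\prod_{i>k}\psi_i(u_i)\qquad(z\in G_k).\tag{7}$$

**Lemma A.3.** *The function $p$ is a probability density. Let $X\sim p$, $Y=(\nu/\mu)(X)$ and $|S|=k$.*

1. *$P(P_SX\notin G_k)=O(1/L)$.*
2. *On $\{P_SX\in G_k\}$, we have $\mathbb E[X\mid X_S]=P_SX$. The same holds for $X^0$.*
3. *As $L\to\infty$, $\operatorname{mmse}(Y\mid O,X_O)$ and $\operatorname{mmse}(Y\mid P_OX)$ converge to the two risks of the trigonometric game.*

*Proof.* Fix $z\in G_k$ and $\xi\in\Xi$. By (6), $\xi(x)=\xi(z)+\sum_{i>k}\omega_iu_i$ with $\omega_i\in\Omega\cup\{0\}$. All the $\omega_i$ vanish exactly when $\xi$ depends only on $x_S$. We use (5) when some $\omega_i$ is nonzero, and evenness otherwise. For $F\in\{\mu D_d,\nu D_d\}$ and $m>k$, this gives
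$$\int F(x)\prod_{i>k}\psi_i(u_i)\,du_{>k}=[F]_S(z),\qquad\int u_m\,F(x)\prod_{i>k}\psi_i(u_i)\,du_{>k}=0.\tag{8}$$
With $S=\emptyset$, (8) and Lemma A.2 show that $\int p=1$ and $\mathbb EY=\nu_\emptyset$.

By (7),
$$P(P_SX^0\in G_k)=\prod_{l\le k}(1-C\sigma_{k+1}/\sigma_l)\ge1-dC/L .$$
Since $h$ is bounded and does not depend on $L$, statement 1 follows. Statement 2 follows from (6), (7) and the second identity in (8). For $X^0$, evenness suffices.

For statement 3, combine (7), (8) and Lemma A.2. On $G_k$, with $k\ge1$, the vector $P_SX$ has density $\gamma_k\mu_Sq_SD_k$, and $\mathbb E[Y\mid X_S]=(\nu_S/\mu_S)(P_SX)$. Almost surely $P_SX\in V_k\setminus V_{k-1}$, so $P_OX$ determines $|O|$. In Bayes' formula over the patterns of size $k$, the common factor $\gamma_kD_k$ cancels. Therefore
$$\mathbb E[Y\mid P_OX]=g_k(P_OX)\quad\text{on }\{|O|=k,\ P_OX\in G_k\},$$
with $g_k$ as in (4). For $k=0$, both optimal predictors equal $\nu_\emptyset$. The optimal predictors thus coincide with those of the game outside an event of probability $O(1/L)$. All of them are bounded by $\max|\nu/\mu|$.

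It remains to identify the limit law of the phases. A nontrivial integer combination $\xi$ of the $\ell_\lambda$ is a nonzero form, by Lemma A.1 with $S=\emptyset$. So $\xi(v_i)\ne0$ for some $i$, and
$$\big|\mathbb Ee^{\mathrm i\xi(X^0)}\big|\le\frac1{\sigma_i|\xi(v_i)|}\longrightarrow0 .$$
Hence $(\ell_\lambda(X^0))_\lambda$ modulo $2\pi$ converges weakly to the uniform law on $\mathbb T^\Lambda$. As $\bar h$ is continuous, $(\ell_\lambda(X))_\lambda$ converges weakly to the law with density $\bar h$. In particular, for $S\ne\emptyset$, the pair $(X,P_SX)$ modulo $2\pi$ converges to the law of $(\Theta,\Theta')$ given $O=S$. The response and the game's predictors are continuous on $\mathbb T^d$, so both risks converge. ∎

### A.5 Proof of Theorem 3.2

All responses in the first three steps are bounded by $\max|y|$. By (F1), each convergence of risks below is therefore uniform in $\tau$.

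**Step 1: from a finite game to a trigonometric game.** Place the letters at equally spaced points of $\mathbb T$, and let $I_a$ be the arc of points that round to the letter $a$. Let $\varphi_n$ be the density proportional to $(2+\cos\theta)^n$, which concentrates at $0$ as $n\to\infty$. Let $\eta,\eta'$ be independent noise vectors with i.i.d. entries of density $\varphi_n$. Put $\Theta=A+\eta$.

The new adversary rounds $\Theta_O+\eta'_O$ to a word $A'_O$ and draws $B'\sim Q_O(\cdot\mid A'_O)$. It then outputs $\Theta'_j=B'_j+\eta'_j$ for $j\notin O$. With the response $\mathbb E[y(A)\mid\Theta]$, this is the trigonometric game given by
$$\mu(\theta)=\mathbb E\prod_j\varphi_n(\theta_j-A_j),\qquad\nu(\theta)=\mathbb E\Big[y(A)\prod_j\varphi_n(\theta_j-A_j)\Big],$$
$$q_S(\theta)=\sum_{b\in\mathcal A^d}Q_S(b\mid b_S)\prod_{j\in S}(\mathbf 1_{I_{b_j}}*\varphi_n)(\theta_j)\prod_{j\notin S}\varphi_n(\theta_j-b_j).$$

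Rounding $\Theta$ recovers $A$ with probability tending to one. So the response tends to $y(A)$ in $L^2$, and by (F2) we may compute the limiting risks with $y(A)$ in its place.

The observation $(O,\Theta_O)$ is obtained from $(O,A_O)$ by adding independent noise, so its risk is at least $\mathcal R^\star_{\rm game}$. Rounding removes the noise with probability tending to one, so this risk tends to $\mathcal R^\star_{\rm game}$.

For the second risk, draw $B$ and $B'$ with the same auxiliary randomness, so that $B=B'$ whenever $A'_O=A_O$. With probability tending to one, $\Theta'=B+\eta''$, where $\eta''$ equals $\eta$ on $O$ and $\eta'$ elsewhere. The noise $\eta''$ is independent of $(A,O,B)$. By (F1) and the argument just given, the second risk tends to $\mathcal R_{\rm game}$.

Fix a large $n$, and apply Appendix A.4 to the resulting game.

**Step 2: making the density positive.** Let $J$ be independent of $X^0$, with $P(J=m)=2^{-m}$ for $m\ge1$. The density of $JX^0$ is
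$$p^1(x)=\sum_{m\ge1}2^{-m}m^{-d}p^0(x/m).$$
It is a Schwartz function, and it is everywhere positive because $p^0>0$ near $0$. Our model is
$$X\sim\bar p=(1-1/L)\,p+p^1/L,\qquad Y=(\nu/\mu)(X).$$
The response is smooth and periodic. Each coordinate of $\Phi^{CI}_S$ is a ratio of smooth functions with positive denominator. The model is therefore regular.

If $z\in G_k$ then $z/m\in G_k$, so statement 2 of Lemma A.3 holds for every $mX^0$. That statement says that $x-z$ integrates to zero against the density along the fibre $\{x:P_Sx=z\}$. This condition is linear in the density, so it holds for $\bar p$. Thus, in our model,
$$\Phi^{CI}_S(x_S)=P_Sx\quad\text{whenever }P_Sx\in G_{|S|}.$$
The law of $(O,X,Y,Z^{CI})$ under $\bar p$ is therefore within $O(1/L)$, in total variation, of the law of $(O,X,Y,P_OX)$ under $p$. By (F1) and Lemma A.3, $\mathcal R^\star$ and $\mathcal R_{CI}$ converge to the risks of the trigonometric game as $L\to\infty$.

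**Step 3: accuracy.** For $S\ne\emptyset$, (6) and $\mathbb EJ^2<\infty$ give
$$\operatorname{mmse}(X_j\mid X_S)\le\mathbb E\|X-P_SX\|^2=O(\sigma_2^2).$$
For $L\ge2$ we have $\bar p\ge\frac12(\inf h)\,p^0$. Also, $v_1$ has no zero entry. Hence $\operatorname{Var}X_j$ is at least a constant times $\sigma_1^2=L^2\sigma_2^2$, and the model is $O(L^{-2})$-accurate.

**Step 4: normalization.** For the mechanism $O=\emptyset$, the Bayes risk is $\operatorname{Var}Y$. This variance is therefore arbitrarily close to $1$ when $n$, and then $L$, are large. Dividing $Y$ by its standard deviation completes the proof. ∎

### A.6 Proof of Theorem 3.1

In a regular model $\Phi^{CI}$ is locally Lipschitz, so the supremum is at most $\Delta(\tau)$.

For the converse, note that in any game $y(A)-\mathbb E[y(A)\mid O,A_O]$ is orthogonal to every function of $(O,A_O,B)$. Hence
$$\mathcal R_{\rm game}-\mathcal R^\star_{\rm game}=\operatorname{mmse}\big(\mathbb E[y(A)\mid O,A_O]\ \big|\ B,|O|\big).\tag{9}$$
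Likewise, in any model $\mathcal R_\Phi-\mathcal R^\star=\operatorname{mmse}(\tilde f\mid Z)$, where $\tilde f=\mathbb E[Y\mid O,X_O]$.

Fix a model with $\operatorname{Var}Y=1$ and a locally Lipschitz $\Phi$. Take nested finite partitions of $\mathbb R$ that generate the Borel sets. Let $A$ and $B^\circ$ be the coordinatewise quantizations of $X$ and $Z$ by the $n$-th partition. Define a game by $y(A)=\mathbb E[Y\mid A]$, taking for $Q_S$ the conditional law of the quantization of $\Phi_S(X_S)$ given $A_S$. Then $(O,A_O,B)$ has the same law as $(O,A_O,B^\circ)$.

Put $\tilde f_n=\mathbb E[y(A)\mid O,A_O]=\mathbb E[Y\mid O,A_O]$. By martingale convergence, $\tilde f_n\to\tilde f$ in $L^2$ and $\operatorname{Var}y(A)\to1$. By (F3), $(B^\circ,|O|)$ is a function of $Z$. So (9) and (F2) yield
$$\mathcal R_{\rm game}-\mathcal R^\star_{\rm game}=\operatorname{mmse}(\tilde f_n\mid B^\circ,|O|)\ge\operatorname{mmse}(\tilde f_n\mid Z)\longrightarrow\mathcal R_\Phi-\mathcal R^\star .$$
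Normalizing $y$ and applying Theorem 3.2 proves the equality.

If no two patterns of positive probability have the same size, (F3) shows that $Z$ determines $O$, so $\Delta(\tau)=0$. Otherwise, take two such patterns $S\neq S'$, with $i\in S\setminus S'$ and $j\in S'\setminus S$. Let $A_i=A_j=y(A)$ be a uniform sign, and let all other letters equal $1$. The adversary writes $-A_i$ at position $j$ under $S$, writes $-A_j$ at position $i$ under $S'$, and fills every other blank with $1$. The word with $(B_i,B_j)=(1,-1)$ then occurs both with Bayes prediction $1$ and with Bayes prediction $-1$. Thus (9) is positive, and Theorem 3.2 gives $\Delta(\tau)>0$. ∎

### A.7 Proofs of Theorem 4.1 and Corollary 4.2

Put $t=d-r\ge1$.

**Lower bound.** Work over a prime field with more than $d$ elements. Let $F$ be uniform among the polynomials of degree less than $t$ with $F(0)\in\{0,1\}$. Set $A_j=F(j)$ and $y(A)=(-1)^{F(0)}$. Any $t$ letters determine $F$, and any $t-1$ letters are independent of $F(0)$.

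Let $|S|=k$ with $d-k>r/2$, that is, $2k-d\le t-1$. If $k<t$, the adversary writes zeros, and $B$ is independent of $y(A)$. If $k\ge t$, the adversary knows $F$ and proceeds as follows.

1. Draw $S'$ uniformly among the sets of size $k$ with $|S\cap S'|=t-1$. Such sets exist because $k-(t-1)\le d-k$.
2. Let $F'$ be the polynomial of degree less than $t$ that equals $F$ on $S\cap S'$ and has $F'(0)=1-F(0)$.
3. Write $F'(j)$ at each $j\in S'\setminus S$, and $0$ outside $S\cup S'$.

Under an exchangeable mechanism and given $|O|=k$, the triple $(F,O,S')$ is uniform on its range. The involution $(F,S,S')\mapsto(F',S',S)$ preserves $B$ and changes the sign of the response. Hence $\mathbb E[y(A)\mid B,|O|=k]=0$.

Whatever the adversary does for the other sizes, $\mathcal R_{\rm game}\ge P(N>r/2)$. Theorem 3.2 transfers this bound to a regular $\varepsilon$-accurate model. Applied to the deterministic mechanisms $O=S$ with $|S|\ge t$, it also gives (1) for the same model.

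**Upper bound.** For $|T|=t$, let $f_T(x_T)=\mathbb E[Y\mid X_T=x_T]$. With $k_0=d-\lfloor r/2\rfloor$, define
$$g(z)=\max_{|S'|=k_0}\ \min_{T\subseteq S',\ |T|=t}f_T(z_T).$$
Suppose $|O|\ge k_0$. Some $S'$ is contained in $O$, and every $S'$ meets $O$ in at least $2k_0-d\ge t$ points. Therefore
$$\min_{T\subseteq O}f_T(X_T)\le g(Z)\le\max_{T\subseteq O}f_T(X_T).$$
It follows that $(Y-g(Z))^2\le\sum_{|T|=t}(Y-f_T(X_T))^2$, and the right side has mean at most $\binom dr\varepsilon$. By (F3), a regression function can output $g(Z)$ when $N\le r/2$ and $\mathbb EY$ otherwise. This proves statement 2. ∎

**Proof of Corollary 4.2.** Take $r=\min(\lfloor4\rho d/3\rfloor,d-1)$. The Chernoff bounds for a binomial variable are
$$P\big(N\le(1-\delta)\mathbb EN\big)\le e^{-\delta^2\mathbb EN/2},\qquad P\big(N\ge(1+\delta)\mathbb EN\big)\le e^{-\delta^2\mathbb EN/(2+\delta)} .$$
With $\delta=1/3$, they give $P(N\le r/2)\le e^{-\rho d/18}$ and $P(N>r)\le\max(e^{-\rho d/21},\rho^d)$. Since $\rho^d\le e^{-(1-\rho)d}$, both probabilities are strictly below $e^{-s/21}$. Condition (1) implies $\mathcal R^\star\le P(N>r)+\varepsilon$. Theorem 4.1 with a small enough $\varepsilon$ therefore gives the model, and with it the lower bound on $\Delta(\tau)$.

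For the upper bound, (F3) shows that nothing is lost when $N\in\{0,d\}$, and at most $\operatorname{Var}Y=1$ is lost for each other value of $N$. So $\Delta(\tau)\le1-(1-m)^d$, where $m=\min(\rho,1-\rho)$. Finally $1-m\ge4^{-m}$ and $m\le2\rho(1-\rho)$, whence $(1-m)^d\ge16^{-s}\ge e^{-3s}$. ∎

### A.8 Proofs of Propositions 4.3 and 4.4

**Proof of Proposition 4.3.** Apply Appendix A.4 to the trigonometric game
$$\mu=1,\qquad q_S=1,\qquad\nu=\sqrt{2/d}\,\sum_j\cos\theta_j .$$
Then $h=1$ and $p=p^0$. This density is smooth. It is log-concave because log-concavity is preserved by convolutions, products and invertible linear maps.

In the game, the response has mean $0$ and variance $1$. Given $|O|=k$, the Bayes predictor $\nu_S$ has variance $k/d$. By (4), $g_k=(k/d)\nu$, and since $\Theta'$ is uniform, $g_k(\Theta')$ has variance $(k/d)^2$. The two values of $R^2$ are thus
$$\mathbb E\frac{|O|}d=1-\rho\qquad\text{and}\qquad\mathbb E\frac{|O|^2}{d^2}=(1-\rho)^2+\frac{\rho(1-\rho)}d .$$
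By Lemma A.3, $Z^{CI}=P_OX$ with probability $1-O(1/L)$. That lemma and (F1) give the result for large $L$, uniformly in $\rho$. ∎

**Proof of Proposition 4.4.** Let $\Gamma_T=\{z:z=\Phi_T(z_T)\}$, and take $T\subsetneq S$ and $j\in S\setminus T$. If $O=S$ and $Z\in\Gamma_T$, then $X_j=\Phi_T(X_T)_j$. This event is null, because $X$ has a density. So $O$ is almost surely an inclusion-minimal member of $\{T:Z\in\Gamma_T\}$.

These minimal members form an antichain determined by $Z$. The LYM inequality (Lubell, 1966) states that every antichain $\mathcal C$ of subsets of $[d]$ satisfies
$$\sum_{T\in\mathcal C}\binom d{|T|}^{-1}\le1 .$$
Gibbs' inequality, applied conditionally on $Z$ with these weights, gives
$$H(O\mid Z)\le\mathbb E\log\binom d{|O|}=H(O)-H(N),$$
where the equality uses exchangeability. This is the lower bound.

For the upper bound, take $X\sim p^0$. By (7) and Lemma A.3, the laws of $\Phi^{CI}_S(X_S)$ with $|S|=k$ all dominate one measure, namely the one with density $\gamma_k$ on $G_k$. Its mass is at least $1-dC/L$. Given $|O|=k$, we can therefore generate $Z^{CI}$ by tossing an independent coin and consulting $O$ only with probability at most $dC/L$. Hence
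$$I(O;Z^{CI})\le H(N)+I(O;Z^{CI}\mid N)\le H(N)+\frac{dC}L\,d\log2,$$
which is at most $H(N)+\varepsilon$ for large $L$. ∎
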